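# The Price of Ill-Conditioned Weights in Online Weighted Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In online weighted low-rank approximation (WLRA), a learner commits to a $k$-dimensional subspace of $\mathbb R^d$ and then pays the weighted squared distance from a new point to it. For weight matrices with spectrum in $[1/\kappa,1]$, not necessarily diagonal, Gogate, Lu, Woodruff, and Zhou proved regret $O(\sqrt{k(d-k)T\log(\kappa dT)})$. We determine how far this can be improved when $\kappa\ge d^3$.

For $k\le d-2$, the smallest coefficient of $\sqrt T$ in a regret bound valid for all horizons is $\Theta\big((d-k)\sqrt{(k/d)\log\kappa}\big)$. Our upper and lower bounds match at every horizon $T\le\kappa^{9/10}$. They match at all horizons if $\kappa\ge d^{40}$ and $d-k$ exceeds an absolute constant.

Hyperplanes behave differently. For $k=d-1$, the minimax regret at every horizon is
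$$\Theta\Big(\min\Big\{T/d,\ \sqrt{T\min\{\log\kappa,\sqrt d\}}\Big\}\Big).$$
Thus the worst case over all condition numbers is of order $d^{1/4}\sqrt T$ for hyperplanes once $T\ge d^{5/2}$, and linear in $T$ at every smaller rank. The lower bounds use non-diagonal weights, and the upper bounds are information-theoretic.

## 1 Introduction

Measurements rarely have equal and independent errors. When every observation has its own error covariance, a linear model is naturally fitted by measuring each residual in the norm of that observation's precision matrix. This is weighted low-rank approximation [SJ03, MMH03], which for hyperplanes is weighted total least squares [MV07, RO15]. Precision matrices can be badly conditioned, because a point may be known accurately in some directions and hardly at all in others.

We consider the online problem of Gogate, Lu, Woodruff, and Zhou [GLWZ26]. On round $t$ the learner picks $U_t\in\mathrm{Gr}(k,d)$, possibly at random. It then receives an *instance* $(x_t,W_t)$ with $\|x_t\|\le1$ and $\kappa^{-1}I\preceq W_t\preceq I$, and pays $\ell_t(U_t)$, where
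$$\ell_t(U)=\min_{u\in U}\,(x_t-u)^\top W_t(x_t-u).$$
Let $\mathcal R_T=\mathcal R_T(d,k,\kappa)$ be the minimax expected regret against the best fixed subspace, over oblivious sequences of length $T$.

Theorem 4.1 of [GLWZ26] gives
$$\mathcal R_T=O\Big(\sqrt{k(d-k)\,T\log(\kappa k(d-k)T)}\Big).\tag{1}$$
That paper explains why its nets need a positive lower bound on the weights, and its hardness result concerns running time. The best regret lower bound we know comes from $W_t=I$, where the rate is $\sqrt{k(d-k)T/d}$ [NKW16]. This leaves a polynomial gap in the dimension. It also leaves open whether $\kappa$ matters to the problem or only to the nets.

The answer depends on the corank $d-k$. With two residual directions, an adversary can ask about ever finer digits of the comparator while keeping every answer equally bad on average. With one residual direction, the learner can evade fine questions by perturbing its subspace at a random scale. The adversary can prevent this, but only across about $\sqrt d$ scales.

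**Paper organization.** Section 2 states the main theorem. Sections 3 and 4 give the upper and lower bounds and the ideas behind them. Appendix A discusses related work, and Appendices B–F contain the proofs.

## 2 Our Contributions

Throughout, $1\le k<d$, and
$$n=d-k,\qquad p=\frac nd,\qquad \Lambda=\begin{cases}\log\kappa,& n\ge2,\\ \min\{\log\kappa,\sqrt d\},& n=1.\end{cases}$$
The symbol $\asymp$ hides absolute constants.

**Theorem 2.1.** *There is an absolute constant $n_0$ with the following property. Let $\kappa\ge d^3$. Then*
$$\mathcal R_T\asymp p\,\min\big\{T,\sqrt{kd\Lambda T}\big\}$$
*in each of these cases:*

*(a) $T\le\kappa^{9/10}$;*

*(b) $n\ge n_0$ and $\kappa\ge d^{40}$, for every $T$;*

*(c) $n=1$, for every $T$.*

*The upper bound holds for all $k$ and $T$.*

**Corollary 2.2.** *For all $1\le k<d$ and $\kappa\ge d^3$,*
$$\sup_T\frac{\mathcal R_T}{\sqrt T}\asymp(d-k)\sqrt{\frac{k\Lambda}{d}}.$$
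*For all $1\le k<d$ and $T\ge1$,*
$$\sup_{\kappa}\mathcal R_T\asymp\begin{cases}pT,& k\le d-2,\\ \min\{T/d,\ d^{1/4}\sqrt T\},& k=d-1.\end{cases}$$

**The dimension and the condition number are both necessary.** Suppose $k\le d/2$, $\kappa\ge d^{40}$, and $d\ge2n_0$. For horizons $T\ge kd\log\kappa$, the only possible improvement to (1) is to remove $T$ from the logarithm, and we remove it.

**Large ranks are cheaper.** The coefficient $\sqrt{k(d-k)}$ in (1) can be multiplied by $\sqrt{(d-k)/d}$. For $\kappa\ge d^3$, weights raise the optimal coefficient of online PCA by a factor of order $\sqrt{(d-k)\Lambda}$.

**The cost of conditioning saturates for hyperplanes.** At $k=d-1$, the regret is $O(d^{1/4}\sqrt T)$ uniformly in $\kappa$, and the exponent $1/4$ is optimal.

**Scope.** Our lower bounds use full weight matrices, as (1) permits. They do not address diagonal weights or the range $\kappa<d^3$. Outside cases (b) and (c), we have no matching lower bound for $T>\kappa^{9/10}$. The upper bounds use minimax duality and carry no running-time claim.

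## 3 Upper Bounds

### 3.1 General rank

A uniformly random subspace has expected loss at most $p$. Mixing it into the learner's play pays for the variance terms in a chaining argument.

**Theorem 3.1.** *For all $k<d$, $\kappa\ge1$, and $T$, we have $\mathcal R_T\le Cp\min\{T,\sqrt{kdT\log(d\kappa)}\}$.*

### 3.2 Hyperplanes

The loss of the hyperplane $v^\perp$ is
$$f(v)=\frac{\langle v,x\rangle^2}{v^\top W^{-1}v}.\tag{2}$$
Even for $d=2$, these functions include bumps of height one and width $\kappa^{-1/2}$ at every location. No net independent of $\kappa$ approximates them.

We use instead that the narrow features of (2) are peaks rather than wells. Perturb $v$ at scale $e^{-s}$, where $s$ has a linearly increasing density on $[0,J]$. This raises no loss by more than $O(J^{-2})$. Up to that error, it also removes an $\Omega(j^2/J^2)$ fraction of a loss of width $e^{-j}$ when $j\le J$. This saving grows faster in $j$ than the entropy of such losses.

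**Theorem 3.2.** *For all $d\ge2$, $\kappa\ge1$, and $T$, we have $\mathcal R_T(d,d-1,\kappa)\le Cd^{1/4}\sqrt T$.*

## 4 Lower Bounds

Each lower bound proceeds in phases. Within a phase the instances are i.i.d., and their fluctuations determine the next digits of the comparator. The difficulty is to make that comparator optimal for the *mean* loss of every phase, although the learner knows this mean and may play any subspace.

### 4.1 Corank at least two

We store $\Omega(\log\kappa)$ bits in each of $\Omega(kn)$ entries of a graph chart. A learner could defeat the tests of individual entries by redirecting just two of its dimensions. Additional rounds with a nearly singular weight matrix make this costly.

**Theorem 4.1.** *If $n\ge2$, $\kappa\ge d^3$, and $T\le\kappa^{9/10}$, then $\mathcal R_T\ge cp\min\{T,\sqrt{kdT\log\kappa}\}$.*

### 4.2 Every horizon

In that construction the comparators are optimal only up to a power of $1/\kappa$, an error that eventually exceeds $\sqrt T$. To remove it, we place the comparators in a smaller Grassmannian and insert a Haar-random rotation into each test. The mean loss is then exactly constant on that Grassmannian. A strong contraction applied before the rotation keeps the test focused on one entry.

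**Theorem 4.2.** *If $n\ge n_0$ and $\kappa\ge d^{40}$, then $\mathcal R_T\ge cp\min\{T,\sqrt{kdT\log\kappa}\}$ for every $T$.*

### 4.3 Hyperplanes

We confine the learner with thin ridges placed at all scales coarser than the current one. Each scale needs probability $d^{-1/2}$, so about $\sqrt d$ scales are available. Rotational symmetry makes the optimal normals in each phase form a sphere, and the comparator lies on all of these spheres.

**Theorem 4.3.** *If $n=1$ and $\kappa\ge d^3$, then $\mathcal R_T\ge c\min\{T/d,\sqrt{\Lambda T}\}$ for every $T$.*

### 4.4 Putting the components together

Theorem 2.1 follows from these five theorems, since $\log(d\kappa)\le\frac43\log\kappa$. For the first part of Corollary 2.2, take $T=\lfloor\kappa^{9/10}\rfloor$ and note that $kd\Lambda\le\kappa^{2/3}\log\kappa\le CT$. For the second, use monotonicity in $\kappa$ and let $\kappa\to\infty$.

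## Appendix A: Related Work

**Online WLRA and online PCA.** The closest work is [GLWZ26], whose model and graph charts we use. Online PCA was introduced in [WK08]. Nie, Kotłowski, and Warmuth [NKW16] found its optimal regret, and their upper bound also exploits a comparator loss of at most $pT$. Bandit PCA is treated in [BOS26]. Asadollahi and Ostrovskii [AO26] found improved regret at small corank in online D-optimal design, for a different loss and through mixability.

**Tools from online learning.** Minimax duality for regret appears in [AABR09, RST15], and chaining with a negative offset in [RS14]. Turning a binary search into a regret lower bound by taking majorities over blocks is due to Ben-David, Pál, and Shalev-Shwartz [BPS09], building on [Lit88]. Lemmas C.1 and D.1 adapt these ideas. Learnability without uniform convergence is known from stochastic convex optimization [SSSS10]. The smoothing inequality for (2) and the three adversaries are, to our knowledge, new.

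## Appendix B: Preliminaries

**Notation.** The letters $c,C$ denote positive absolute constants. We write $P_U$ for the orthogonal projector onto $U$, and $\|\cdot\|$ for the Euclidean or operator norm. If $\dim U=\dim V$, then $\|P_U-P_V\|$ is the largest distance from a unit vector of $U$ to $V$. The *null* instance is $(0,I)$. The *mean loss* of a distribution on instances is the function $U\mapsto\mathbb E\,\ell(U)$.

**Minimax duality.** For a random sequence of instances, a bar denotes expectation given the earlier rounds. Put $\ell_t^{\min}=\min_U\bar\ell_t(U)$. The instance space and the Grassmannian are compact, and the loss is continuous. Hence [AABR09, RST15]
$$\mathcal R_T=\sup\ \mathbb E\Big[\sum_t\ell_t^{\min}-\min_U\sum_t\ell_t(U)\Big],\tag{3}$$
where the supremum is over laws of the sequence.

**Three elementary bounds.**

- **(B1)** We have $\ell(U)\le\|x-P_Ux\|^2$. So a uniform $U$ has expected loss at most $p$, and $\mathcal R_T\le pT$.
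- **(B2)** Padding and restarting show that $\mathcal R_T$ is nondecreasing and subadditive in $T$. Thus $\mathcal R_T\ge\frac{T}{2T_0}\mathcal R_{T_0}$ for $T\le T_0$.
- **(B3)** We have $\mathcal R_T\ge c_d\sqrt T$ for some $c_d>0$. Take $W_t=I$ and $x_t$ uniform on $e_1,\dots,e_{k+1}$. Every mean loss is at least $1/(k+1)$, while the comparator can omit the rarer of $e_1,e_2$.

## Appendix C: Proofs of the Upper Bounds

### C.1 Chaining

**Lemma C.1 (Offset bound).** *Let $\mathcal A$ be a set of instances satisfying $W\succeq I/K$, where $K\ge1$. Put $\phi_t=\ell_t\mathbf 1[(x_t,W_t)\in\mathcal A]$. For $\eta,\delta\in(0,1]$,*
$$\mathbb E\sup_U\sum_t\big[(1-\eta)\bar\phi_t(U)-\phi_t(U)\big]\le\frac{Ckn\log(dK/\delta)}{\eta}+\eta\delta^2T.$$

*Proof.* The best fit $u\in U$ satisfies $\|W^{1/2}u\|\le1$, so $\|u\|\le\sqrt K$. Using $P_Vu$ as a fit in $V$, and then exchanging $U$ and $V$, gives
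$$\big|\sqrt{\phi(U)}-\sqrt{\phi(V)}\big|\le\sqrt K\,\|P_U-P_V\|.$$

The Grassmannian is covered by $\binom dk$ charts, each a $\sqrt2$-Lipschitz image of $[-1,1]^{n\times k}$ in Frobenius norm [GLWZ26, Lemmas D.1–D.2]. It therefore has $\epsilon$-nets of size $(Cd/\epsilon)^{kn}$. Let $U_j$ approximate $U$ in a net of radius $2^{-j}\delta/\sqrt K$. Put $h_0=\phi(U_0)$ and $h_j=\phi(U_j)-\phi(U_{j-1})$. Then
$$\sum_jh_j=\phi(U),\qquad|h_j|\le C2^{-j},\qquad h_j^2\le C4^{-j}\big(\phi(U)+\delta^2\big).$$
As $U$ varies, $h_j$ ranges over $N_j$ functions, with $\log N_j\le C(j+1)kn\log(dK/\delta)$.

If $\lambda|h|\le1$, the inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ shows that $\exp\big(\lambda\sum_t(\bar h_t-h_t-\lambda\overline{h_t^2})\big)$ is a supermartingale. The expected maximum of the inner sum over $N_j$ functions is thus at most $(\log N_j)/\lambda$.

Apply this at level $j$ with $\lambda_j=c\eta2^j$, and sum over $j$. For small $c$, the variance terms total at most $\eta(\bar\phi_t(U)+\delta^2)$ on each round. The entropy terms total at most $Ckn\log(dK/\delta)/\eta$. ∎

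*Proof of Theorem 3.1.* By (B1), $\ell_t^{\min}\le(1-\eta)\bar\ell_t(U)+\eta p$ for every $U$. Equation (3) and Lemma C.1 with $\delta^2=p$ give
$$\mathcal R_T\le2\eta pT+Ckn\log(d\kappa)/\eta.$$
Optimize over $\eta\le1$, and use $\mathcal R_T\le pT$ and $pkn=p^2kd$. ∎

### C.2 Smoothing at a random scale

Fix an instance, put $S=W^{-1}$, and define its *depth* by $j=\frac12\log(\operatorname{tr}S/d)\ge0$. Let $f$ be as in (2), let $a$ be a unit vector, and let $g\sim N(0,I/d)$.

**Lemma C.2 (One scale).** *Put $A=a^\top Sa$ and $s^*=j-\frac12\log A$. For $s\ge0$ and $v=a+e^{-s}g$,*
$$\mathbb Ef(v)\le f(a)\mathbf 1[s\ge s^*]+C\sqrt{f(a)}\,e^{-|s-s^*|}+Ce^{-s}.$$
*Also $\mathbb Ef(v)\le Ce^{s-j}+Ce^{-s}$.*

*Proof.* Put $Z=v^\top Sv$ and $\beta=e^{j-s}$. We first note that
$$f(v)\le\langle a,x\rangle^2\min\{1,1/Z\}+C\|v-a\|.\tag{4}$$
If $\|v-a\|\ge1/2$, this follows from $f\le1$. Otherwise it follows from $Z\ge(1-\|v-a\|)^2$ and $\langle v,x\rangle^2\le\langle a,x\rangle^2+3\|v-a\|$.

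In an eigenbasis of $S$, we have $Z=\sum_i(\mu_i+\beta_i\xi_i)^2$ with independent standard Gaussians $\xi_i$. Here $\sum\mu_i^2=A$ and $\sum\beta_i^2=\beta^2$. Hence
$$\mathbb Ee^{-\lambda Z}=\prod_i\frac{\exp\big(-\lambda\mu_i^2/(1+2\lambda\beta_i^2)\big)}{\sqrt{1+2\lambda\beta_i^2}}\le\frac{\exp\big(-\lambda A/(1+2\lambda\beta^2)\big)}{\sqrt{1+2\lambda\beta^2}}.$$
Taking $\lambda=y^{-2}$ gives
$$\Pr[\sqrt Z\le y]\le\frac{ey}{\beta}\exp\Big(-\frac{A}{y^2+2\beta^2}\Big).\tag{5}$$
Since $\min\{1,1/Z\}=\int_1^\infty2y^{-3}\mathbf 1[\sqrt Z\le y]\,dy$, we obtain
$$\mathbb E\min\{1,1/Z\}\le2e/\beta.\tag{6}$$
With (4), this proves the second claim.

Now suppose $\beta\le\sqrt A$, that is, $s\ge s^*$. The triangle inequality gives $\mathbb E(\sqrt Z-\sqrt A)^2\le\beta^2$. On the event $\sqrt Z\ge\sqrt A/2$, we have $1/Z\le1/A+C|\sqrt Z-\sqrt A|/A^{3/2}$.

For $y\le\sqrt A/2$, we have $\Pr[\sqrt Z\le y]\le Cy\beta/A$. This follows from (5) when $y\le\beta$, and from Chebyshev's bound $4\beta^2/A$ when $y>\beta$. Integrating as above over the event $\sqrt Z<\sqrt A/2$, and using $A\ge1$, yields
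$$\mathbb E\min\{1,1/Z\}\le1/A+C\beta/A.\tag{7}$$

Finally, $\beta/\sqrt A=e^{s^*-s}$ and $\langle a,x\rangle^2/\sqrt A\le\sqrt{f(a)}$. Substitute (6) into (4) when $s<s^*$, and (7) otherwise. ∎

**Lemma C.3 (Random scale).** *Let $J\ge1$, let $s$ have density $2s/J^2$ on $[0,J]$, and put $v=a+e^{-s}g$. Then*
$$\mathbb Ef(v)\le\Big(1-\frac{j^2}{8J^2}\Big)f(a)\,\mathbf 1[j<2J]+\frac{C}{J^2}.$$

*Proof.* We have $\mathbb Ee^{-s}\le2/J^2$, so the second claim of Lemma C.2 handles $j\ge2J$.

Let $j<2J$, and let $wJ$ be the point of $[0,J]$ nearest to $s^*$. Then $\Pr[s\ge s^*]=1-w^2$ and $\mathbb Ee^{-|s-s^*|}\le C(1+wJ)/J^2$. Therefore
$$\mathbb Ef(v)\le(1-w^2)f(a)+\frac{Cw\sqrt{f(a)}}{J}+\frac{C}{J^2}\le\Big(1-\frac{w^2}{2}\Big)f(a)+\frac{C'}{J^2}.$$
If $s^*\ge j/2$, then $w\ge j/(2J)$ and we are done. Otherwise $A>e^j$, so $j^2f(a)\le j^2e^{-j}\le1$. The claimed saving is then absorbed by the term $C/J^2$. ∎

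*Proof of Theorem 3.2.* For $T<d^{5/2}$, use (B1). Otherwise put $J^2=\sqrt T/d^{1/4}\ge d$.

Divide the instances of depth less than $2J$ into classes. Class $0$ has $j<\sqrt d$, and class $i\ge1$ has $2^{i-1}\sqrt d\le j<2^i\sqrt d$. Let $f_t^{(i)}$ be $f_t$ times the indicator of class $i$. Put $\eta_i=4^id/(32J^2)$, which is at most one for each nonempty class.

Given a unit vector $a$, play a uniform hyperplane with probability $d/J^2$, and otherwise play the perturbation from Lemma C.3. The minimum mean loss is no larger than the mean loss of this play. By (B1) and Lemma C.3, for every $a$,
$$\ell_t^{\min}\le\sum_i(1-\eta_i)\bar f_t^{(i)}(a)+C/J^2.$$
Use this in (3) with $a$ the normal of the hindsight optimum, and note that $f_t\ge\sum_if_t^{(i)}$.

Apply Lemma C.1 to class $i$ with $K_i=d\exp(2^{i+1}\sqrt d)$ and $\delta_i^2=8^{-i}/d$. Since $\log(dK_i/\delta_i)\le C2^i\sqrt d$,
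$$\mathcal R_T\le\frac{CT}{J^2}+C\sum_{i\ge0}2^{-i}\Big(\sqrt d\,J^2+\frac{T}{J^2}\Big)\le Cd^{1/4}\sqrt T.\qquad∎$$

## Appendix D: Lower Bound for Corank at Least Two

### D.1 Parallel binary search

Consider $M$ *sites* and $L$ *levels*, with a comparator $U_b$ for each $b\in\{\pm1\}^{M\times L}$.

**Lemma D.1 (Phases).** *Suppose that for each level $l$, and each value of the bits at earlier levels, there is a distribution of labelled instances. Each label $(a,\sigma)\in[M]\times\{\pm1\}$ has probability $q/(2M)$, and the remaining instances are unlabelled. Let $g_a(U)$ be the mean loss given label $(a,-1)$ minus the mean loss given label $(a,+1)$. Suppose there are numbers $\lambda_a$ such that every $b$ extending the earlier bits satisfies:*

*(i) the mean loss of $U_b$ is within $\varepsilon$ of its minimum over $\mathrm{Gr}(k,d)$;*

*(ii) $b_{a,l}\,(g_a(U_b)-\lambda_a)\ge c_0$ for every $a$.*

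*Then $\mathcal R_T\ge\frac{c_0}{8}\min\{qT,\sqrt{qTML}\}-\varepsilon T$.*

*Proof.* We may assume $L\le T$, since otherwise we use only $T$ levels. Run $L$ phases of $T'=\lfloor T/L\rfloor$ i.i.d. rounds, and pad with null instances. In phase $l$, let $N_a$ count the labels at site $a$, and let $\Sigma_a$ be the sum of their signs. Set $b_{a,l}=\operatorname{sign}\Sigma_a$, breaking ties fairly.

Condition on the earlier phases. The new bits are independent of the counts $N_a$, and later phases depend on this phase only through those bits. The expected loss of $U_b$ in the phase is therefore
$$T'\,\mathbb E[\text{mean loss of }U_b]-\frac12\sum_a\mathbb E[\Sigma_ag_a(U_b)].$$
Since $\mathbb E\Sigma_a=0$, condition (ii) gives $\mathbb E[\Sigma_ag_a(U_b)]\ge c_0\mathbb E|\Sigma_a|$.

Put $\nu=qT'/M$. Then $\mathbb E\Sigma_a^2=\nu$ and $\mathbb E\Sigma_a^4\le\nu+3\nu^2$. Hölder's inequality gives $\mathbb E|\Sigma_a|\ge\frac12\min\{\nu,\sqrt\nu\}$. The learner pays at least the minimum mean loss on each round. Now use (i) and sum over the phases. ∎

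Both applications encode the bits in the same way. For $r_0\le1$ and $\gamma\le1/4$, put
$$r_l=r_0\gamma^l,\qquad s_a=\sum_{l=1}^Lb_{a,l}r_l,\qquad\bar s_{a,l}=\sum_{l'<l}b_{a,l'}r_{l'},\qquad t=\frac{s_a-\bar s_{a,l}}{r_l}.\tag{8}$$
The center $\bar s_{a,l}$ is known in phase $l$. Moreover, $|s_a|\le r_0/3$ and $|t-b_{a,l}|\le\gamma/(1-\gamma)$.

### D.2 Proof of Theorem 4.1

By (B3), we may assume that $\kappa$ exceeds a large constant, since $d\le\kappa^{1/3}$.

Write $\mathbb R^d=\mathcal I\oplus\mathcal O$, where $\mathcal I$ is spanned by $e_1,\dots,e_k$. Choose $m=\lfloor n/2\rfloor$ disjoint coordinate planes $\mathcal O_j=\operatorname{span}(f_j,f_j')$ in $\mathcal O$. The sites are the pairs $(i,j)\in[k]\times[m]$. Use (8) with
$$\gamma=\tfrac14,\qquad r_0=(kd\kappa)^{-1/4},\qquad L=\big\lfloor\tfrac1{40}\log_{16}\kappa\big\rfloor.$$
Let $U_b$ be the graph of the map $Y:\mathcal I\to\mathcal O$ given by $Ye_i=\sum_js_{ij}f_j$. Then $\|Y\|_F^2\le p\sqrt{kd/\kappa}\le1$.

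We specify *ideal* weights $0\preceq W^0\preceq I$, and present $W=(1-1/\kappa)W^0+I/\kappa$. The true loss is at least $1-1/\kappa$ times the ideal loss. A given fit $u$ costs at most its ideal cost plus $\|x-u\|^2/\kappa$.

For an arbitrary subspace $U$, put $Q=I-P_U$ and $\tau=\operatorname{tr}(P_{\mathcal I}Q)$.

**Confinement.** We use two kinds of rounds. The first has $W^0=I$ and $x$ uniform on $e_1,\dots,e_k$. Its mean loss is $\tau/k$.

For the second, let $\omega\in\mathcal I$ have independent random signs as coordinates, and let $\theta$ be a uniform coordinate vector of $\mathcal O$. Take $x=\theta$, and let $W^0$ project onto $(\omega+\theta)^\perp$. With $Z=\|Q\omega\|^2$, the ideal loss is
$$\operatorname{dist}\big(Q\theta,\mathbb R\,Q(\omega+\theta)\big)^2\ge\frac{Z}{2(1+Z)}\operatorname{dist}(Q\theta,\mathbb R\,Q\omega)^2.$$
This follows by computing the area spanned by $Q\theta$ and $Q\omega$ in two ways.

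The average over $\theta$ of the last squared distance is at least $(n-\tau-1)/n$. Also $\mathbb EZ=\tau$ and $\mathbb EZ^2\le3\tau^2$, so Cauchy–Schwarz gives $\mathbb E\frac Z{1+Z}\ge\frac\tau{1+3\tau}$.

If $\tau\le n/4$, then $n\ge2$ implies that the second mean is at least $\min\{1,\tau\}/32$. If $\tau>n/4$, the first mean is at least $p/4$. Hence the two ideal means always sum to at least $\frac p{32}\min\{1,\tau\}$.

For $U_b$, we have $\tau\le\|Y\|_F^2$. The fit $u=-(\omega+Y\omega)$ bounds its second true mean by $\|Y\|_F^2+Ck/\kappa$.

**Tests.** For the label $((i,j),\sigma)$ at level $l$, put $v=\bar s_{ij,l}f_j-r_lf_j'$ and
$$Au=\big((u_{i'})_{i'\in[k]\setminus\{i\}},\ P_{\mathcal O_j}u-u_iv\big),\qquad W^0=\tfrac12A^\top A,\qquad x=\frac{\sigma f_j+f_j'}{\sqrt2}.$$
The target of $A$ has dimension $k+1$. So $AU$ has a unit normal $(\nu,\nu')$, with $\nu'\in\mathcal O_j$. The ideal loss is at least $\frac12\langle\nu',x\rangle^2$, whose average over $\sigma$ is $\frac14(1-\|\nu\|^2)$.

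The vector $w=A^\top(\nu,\nu')$ lies in $U^\perp$, and
$$\tau\ge\frac{\|P_{\mathcal I}w\|^2}{\|w\|^2}=\frac{\|\nu\|^2+\langle v,\nu'\rangle^2}{1+\langle v,\nu'\rangle^2}\ge\|\nu\|^2.$$
Thus the ideal test loss, averaged over $\sigma$, is at least $\frac14(1-\min\{1,\tau\})$.

For $U_b$, we have $A(e_i+Ye_i)=(0,r_l(tf_j+f_j'))$. The best multiple of $e_i+Ye_i$ for the ideal weight has norm $O(1/r_l)$. It gives true loss at most
$$\frac14-\frac{\sigma t}{2(1+t^2)}+\frac{C}{\kappa r_L^2}.\tag{9}$$

**The mixture.** Use each confinement round with probability $1/3$, a test with uniform label with probability $q=p/24$, and the null instance otherwise. Every $U$ has ideal mean loss at least $q/4$. Hence (i) holds with
$$\varepsilon=Cp\,16^L\sqrt{kd/\kappa}.$$

Since $|t|/(1+t^2)\ge6/13$, the bound (9) for $\sigma=b_{ij,l}$ is $\frac14-\frac3{13}+o(1)$ as $\kappa\to\infty$. The average of the test loss of $U_b$ over both signs is at least $\frac14-o(1)$. So (ii) holds with $\lambda_a=0$ and $c_0=1/4$.

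Finally, $kd\le\kappa^{2/3}$ and $T\le\kappa^{9/10}$ imply
$$\varepsilon T\le C\kappa^{-1/40}p\min\{T,\sqrt{kdT}\}.$$
This is negligible against the gain in Lemma D.1, because $qM\ge cp^2kd$ and $L\ge c\log\kappa$. ∎

## Appendix E: Lower Bound at Every Horizon

Write $\mathbb R^d=E\oplus H$, with $E=\mathbb R^{k+m}$ and $m=\lfloor n/C_0\rfloor$. The constant $C_0\ge2$ is fixed below, and $n_0\ge C_0$. Then $h=\dim H\ge n/2$. All comparators will lie in $E$.

By continuity, it suffices to bound mean losses from below at subspaces $U$ that are graphs of maps $Z:\hat U\to H$. Here $\hat U=P_EU$ has dimension $k$.

For an invertible $A:E\to E$ with $\|A\|\le1$, put $\tilde A=A\oplus I_H$, $P'=P_{\tilde AU}$, and $Z'=ZA^{-1}$. The subspace $\tilde AU$ is the graph of $Z'$ over $A\hat U$. Consequently,
$$\Delta:=P_{A\hat U}-P_EP'P_E=Z'^\top Z'(I+Z'^\top Z')^{-1}\succeq0,$$
where the last expression acts on $A\hat U$ and is extended by zero. Moreover,
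$$\operatorname{tr}\Delta=\operatorname{tr}(P_HP')\le h\min\{1,\|A^{-1}\|^2\|Z\|^2\}.\tag{10}$$

### E.1 Querying a direction of small weight

We would like to present the point $A^{-1}z$, but its norm may exceed one. Instead, we couple $z$ to a direction in $H$.

**Lemma E.1 (Relay).** *For each unit $z\in E$, there is a random instance, called the relay of $(A,z)$, with $\frac14\|A^{-1}\|^{-2}I\preceq W\preceq I$ and the following properties.*

- *Its mean loss at $\hat U$ is $\frac12-\frac18\|P_{A\hat U}z\|^2$.*
- *Its mean loss at $U$ exceeds this by at least $\frac18z^\top\Delta z-\frac{C_1}{h}\operatorname{tr}\Delta$, where $C_1\ge1$ is absolute.*

*Proof.* Draw $\theta$ uniformly from the unit sphere of $H$, and take
$$x=\theta,\qquad W=\tfrac12\tilde A^\top\big(I+\tfrac12(z\theta^\top+\theta z^\top)\big)\tilde A.$$
Let $\mathsf K=\begin{pmatrix}\alpha&\xi\\ \xi&\beta\end{pmatrix}$ be the Gram matrix of $P'z$ and $P'\theta$. Solving the least-squares problem shows that the loss is $\frac12(1-\Gamma)$, where
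$$\Gamma=y^\top\mathsf K\big(I+\tfrac12\mathsf J\mathsf K\big)^{-1}y,\qquad y=\begin{pmatrix}1/2\\1\end{pmatrix},\qquad\mathsf J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
This function is smooth on $\|\mathsf K\|\le1$, and equals $\alpha/4$ when $\xi=\beta=0$. Since $\xi^2\le\beta$, Taylor's theorem gives
$$\Gamma=\alpha/4+\xi\,\partial_\xi\Gamma(\alpha,0,0)+O(\beta).$$
Now $\alpha=\|P_{A\hat U}z\|^2-z^\top\Delta z$ does not depend on $\theta$. Also $\mathbb E\xi=0$ and $\mathbb E\beta=\operatorname{tr}\Delta/h$. ∎

### E.2 Contraction toward a flag

Write $E=V_1\oplus V_2\oplus V_3$, where $V_1=\operatorname{span}(e_1,\dots,e_{k-1})$ and $V_2=\operatorname{span}(e_k,e_{k+1})$. Let $P_1,P_2,P_3$ be the projectors onto these spaces. For $\rho\le1$, put
$$D_\rho=P_1+\rho P_2+\rho^2P_3.$$
Throughout this appendix, $G$ is a Haar-random orthogonal map of $E$.

Call a $k$-dimensional subspace $V\subseteq E$ *$N$-regular* if projection onto the first $k$ coordinates shrinks its vectors by a factor of at most $N$.

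For fixed $V$ and constant $\epsilon>0$, the subspace $GV$ is $C_\epsilon d$-regular with probability at least $1-\epsilon$. Indeed, $GV$ is distributed as the span of a standard Gaussian $(k+m)\times k$ matrix. That matrix has expected norm $O(\sqrt d)$, and its top square block satisfies $\Pr[\sigma_{\min}\le y/\sqrt k]\le Cy$ [SST06].

**Lemma E.2 (Contraction).** *If $V$ is $N$-regular, then $V\cap V_1^\perp$ is spanned by a unit vector $u$, and*
$$\|P_{D_\rho V}-P_{V_1\oplus\mathbb RP_2u}\|\le2N\rho.$$
*For each unit $v\in V_1$, there is $v'\in V$ with $\|v'\|\le N$ and $\|D_\rho v'-v\|\le N\rho$.*

*Proof.* Take $v'$ to agree with $v$ in the first $k$ coordinates. Regularity also gives $\|P_2u\|\ge1/N$. So $D_\rho u/(\rho\|P_2u\|)$ is within $N\rho$ of $P_2u/\|P_2u\|$. Every unit vector of $V_1\oplus\mathbb RP_2u$ is therefore within $\sqrt2N\rho$ of $D_\rho V$. ∎

Let $N=Cd$ with $C$ large enough for the probability bounds below.

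**Lemma E.3 (Exact confinement).** *Let $\varrho\le1/(4N^2)$. There is a mixture of instances, of total probability at most $3/4$ and with $\frac14\varrho^4I\preceq W\preceq I$, whose contribution to the mean loss is constant on $\mathrm{Gr}(k,E)$. At $U$, it exceeds that constant by at least*
$$cp\min\{1,\|Z\|^2/(N\varrho)^2\}.$$

*Proof.* Put $A=D_\varrho G$ and $q_0=p/(8C_1)$. Use three kinds of rounds, where $z$ is always a uniform unit vector of the indicated space.

1. With probability $q_0$, use the relay of $(A,z)$ with $z\in V_2$.
2. With probability $q_0$, use the relay of $(A,z)$ with $z\in V_2\oplus V_3$.
3. With probability $1/2$, use $W=\tilde A^\top\tilde A$ and $x=G^\top z$ with $z\in V_1$. The loss is $1-\|P'z\|^2$. Omit this kind if $k=1$.

Since $G\hat U$ is uniform, the mean loss at $\hat U$ does not depend on $\hat U$. Given $G$, the excess at $U$ is at least
$$\frac{q_0}{16}\operatorname{tr}(P_2\Delta)+\frac{q_0}{8(m+1)}\operatorname{tr}((P_2+P_3)\Delta)+\frac{\operatorname{tr}(P_1\Delta)}{2k}-\frac{2C_1q_0}{h}\operatorname{tr}\Delta.$$
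With $C_0=64C_1$, the last three terms have a nonnegative sum. It remains to bound $\mathbb E\operatorname{tr}(P_2\Delta)$ from below.

Choose $\eta\in\hat U$ with $\|\eta\|=\|Z\|$ and $Z^\top Z\succeq\eta\eta^\top$. Define $w\in A\hat U$ by $\langle w,Ay\rangle=\langle\eta,y\rangle$ for $y\in\hat U$. Then $Z'^\top Z'\succeq ww^\top$, so operator monotonicity gives
$$\Delta\succeq\frac{ww^\top}{1+\|w\|^2}.$$

Let $y\in\hat U$ be a unit vector with $Gy\in V_1^\perp$. By invariance, its direction is uniform in $\hat U$. With probability at least $1/2$, the subspace $G\hat U$ is $N$-regular and $|\langle\eta,y\rangle|\ge\|\eta\|/N$. Work on this event.

Since $\|Ay\|\le\varrho$, we have $\|w\|\ge\|\eta\|/(N\varrho)$. Lemma E.2 then gives
$$\|P_1w\|\le N\|\eta\|+N\varrho\|w\|\le2N^2\varrho\|w\|,\qquad\|P_3w\|\le2N\varrho\|w\|.$$
Thus $\|P_2w\|^2\ge\|w\|^2/2$, and
$$\operatorname{tr}(P_2\Delta)\ge\tfrac14\min\{1,\|Z\|^2/(N\varrho)^2\}.\qquad∎$$

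### E.3 Proof of Theorem 4.2

**A random map of the plane.** Almost surely, $F=(V_1\oplus V_2)\cap G^\top V_1^\perp$ is a plane. Define $B_1,B_2:F\to V_2$ by $B_1y=P_2y$ and $B_2y=P_2Gy$, and put $B=B_2B_1^{-1}$.

By invariance, $F$ is uniform in $V_1\oplus V_2$, and $GF$ is uniform in $V_1^\perp$. So each $B_i$ has the singular values of a $2\times2$ corner of a Haar matrix. Such a corner is almost surely invertible in every dimension. After scaling, it converges to a Gaussian matrix as the dimension grows. Hence there is an absolute $C_2\ge1$ such that
$$\mathcal G=\{\|B\|\,\|B^{-1}\|\le C_2\}$$
has probability at least $1/2$.

Put $U^t=V_1\oplus\mathbb R(e_k+te_{k+1})$. If $u$ spans $GU^t\cap V_1^\perp$, then $P_2u$ is parallel to $B(1,t)$. For a uniform unit $z\in V_2$, let
$$\psi_t=\cos^2\angle\big(z,B(1,t)\big).$$
On $\mathcal G$, the function $\psi_t$ is $C_2$-Lipschitz in $t$. The lines through $B(1,\pm1)$ make an angle $\varphi$ with $\sin\varphi\ge1/C_2$. Therefore
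$$\mathbb E_z|\psi_1-\psi_{-1}|=\tfrac2\pi\sin\varphi\ge\frac1{2C_2}.\tag{11}$$

**Tests.** Put $\epsilon=1/(64C_2)$, and use (8) with $r_0=1$ and $\gamma=1/(32C_2^2)$. The sites are $(i,j)\in[k]\times[m]$. Let $U_b\subseteq E$ be the graph of the $m\times k$ matrix with entries $Y_{ji}=s_{ij}$.

For site $(i,j)$ at level $l$, define $A_0$ as follows. It replaces $u_{k+j}$ by $(u_{k+j}-\bar s_{ij,l}u_i)/r_l$. It then swaps coordinates $i$ and $k$, and coordinates $k+j$ and $k+1$. We have $\|A_0\|\le3/r_l$ and $\|A_0^{-1}\|\le2$. The subspace $A_0U_b$ is $N'$-regular with $N'=3d/r_L$. Set
$$\rho=\frac\epsilon{2N},\qquad\rho'=\frac{\epsilon\rho^2}{2N'},\qquad A=\frac{r_l}{3}\,D_\rho\,G\,D_{\rho'}A_0.$$
Then $\|A\|\le1$ and $\|A^{-1}\|\le K:=6/(r_L\rho^2\rho'^2)$.

A test is the relay of $(A,z)$ at a uniform site. On $\mathcal G$, give it the sign $\sigma=\operatorname{sign}(\psi_1-\psi_{-1})$, and leave it unlabelled otherwise. Rotating $z$ by a right angle shows that the sign is fair.

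**Condition (i).** The mean loss of a test is constant on $\mathrm{Gr}(k,E)$, because $G$ is Haar. By Lemma E.1 and (10), its mean at $U$ falls below this constant by at most $C_1\min\{1,K^2\|Z\|^2\}$.

Use Lemma E.3 with $\varrho=1/(NK)$, and add tests with probability $c'p$ for a small constant $c'$. Fill the remaining probability with null instances. Every subspace of $E$ then minimizes the mean loss exactly. So (i) holds with $\varepsilon=0$.

**Condition (ii).** Fix $b$, and let $t$ be as in (8). By Lemma E.2, $D_{\rho'}A_0U_b$ is within $2N'\rho'$ of $U^t$ in projector distance. A linear map multiplies this distance by at most its condition number. Hence $AU_b$ is within $\epsilon$ of $D_\rho GU^t$.

With probability at least $1-\epsilon$, the subspace $GU^t$ is $N$-regular. In that case, $D_\rho GU^t$ is within $\epsilon$ of $V_1\oplus\mathbb RB(1,t)$. Thus
$$\mathbb E\big[\,\big|\|P_{AU_b}z\|^2-\psi_t\big|\ \big|\ \mathcal G\big]\le4\epsilon.$$
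Lemma E.1 gives $g_a(U_b)=\frac14\mathbb E[\sigma\|P_{AU_b}z\|^2\mid\mathcal G]$. Take $\lambda_a=\frac18\mathbb E[\sigma(\psi_1+\psi_{-1})\mid\mathcal G]$. By (11) and $|t-b_{a,l}|\le2\gamma$,
$$b_{a,l}\,(g_a(U_b)-\lambda_a)\ge\frac1{16C_2}-\epsilon-\frac{\gamma C_2}{2}=\frac1{32C_2}.$$

**Parameters.** We have $K\le Cd^8/r_L^3$. So all weights have smallest eigenvalue at least $c\,r_L^{12}/d^{36}$. For $\kappa\ge d^{40}$, they are admissible whenever $r_L\ge C\kappa^{-1/120}$. If $n_0$ is large, this allows $L\ge c\log\kappa$. Apply Lemma D.1 with $q\asymp p$ and $M=km\asymp kn$. ∎

## Appendix F: Lower Bound for Hyperplanes

By (B3), we may assume that $d$ exceeds a large constant.

### F.1 One phase

Fix a unit vector $o$ and a scale $r$. Write a normal as $v\propto o+Ry$, where $y\perp o$ is a unit vector and $R\in[0,\infty]$.

A *ridge* with parameters $(\beta,\vartheta)$ draws a standard Gaussian $\omega\in o^\perp$. If $\|\omega\|^2>6d$, which has probability at most $e^{-d}$, the ridge is *discarded* and the null instance is presented. Otherwise it presents
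$$x=o,\qquad W^{-1}=I+ww^\top,\qquad w=(\omega/\beta-o)/\vartheta.$$
By (2), its loss is
$$\frac{1}{1+R^2+(Rg/\beta-1)^2/\vartheta^2},\qquad g=\langle\omega,y\rangle.\tag{12}$$

Put $q=1/(50000d)$ and $\vartheta_0=10^{-3}/\sqrt d$. For $r\ge e^{-\sqrt d/4}$, define a distribution $\mathcal D(o,r)$ with four types of rounds.

1. With probability $1/2$, take $W=I$ and $x$ uniform on the unit sphere of $o^\perp$.
2. With probability $q$, take a *test*, which is the ridge $(r,1)$.
3. Take a *wall*, which is a ridge $(\beta,\vartheta_0)$, according to the measure $d^{-1/2}\,\mathrm d\beta/\beta$ on $[1000r,1]$. This measure has mass at most $1/4$.
4. Otherwise take the null instance.

The mean loss of each type depends on $v$ only through $R$.

**Lemma F.1 (Location of the minimum).** *There is an absolute $r_*\le1/4000$ such that, for $e^{-\sqrt d/4}\le r\le r_*$, the mean loss of $\mathcal D(o,r)$ is minimized at some $R(r)\in[r/10,4000r]$.*

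*Proof.* Discarding changes the mean by at most $e^{-d}=o(q)$, so we compute without it. Note that $\vartheta_0/\sqrt d=50q$ and $\vartheta_0^2=q/20$. We first bound the mean from below outside the stated interval.

- If $R\le r/10$, Jensen's inequality shows that the tests contribute at least $0.49q$.
- If $R\ge1$, the first type contributes at least $1/(4d)\ge q$.
- Suppose $4000r\le R\le1$. With probability at least $1/7$, we have $g\in[1/2,1]$. Then $[Rg/(1+\vartheta_0),Rg]\subseteq[1000r,1]$, and (12) is at least $1/3$ for $\beta$ in this interval. The interval has mass at least $\vartheta_0/(2\sqrt d)$. So the walls contribute at least $50q/42\ge q$.

Now take $R=100r$. The tests contribute at most $q\,\mathbb E[1+(100g-1)^2]^{-1}\le q/50$. The first type contributes at most $q/20$ if $r_*$ is small.

Walls with $Rg/\beta\notin[1/2,2]$ have loss at most $4\vartheta_0^2$, so they contribute at most $q/20$. The other walls require $g\ge5$. Integrating over $\beta$ bounds their contribution by
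$$2\pi\vartheta_0d^{-1/2}\Pr[g\ge5]\le q/1000.$$
The total at $R=100r$ is at most $q/5$, which proves the claim. ∎

### F.2 Proof of Theorem 4.3

**Scales.** Put $r_l=r_*10^{-6l}$. Let $L$ be the largest integer with
$$r_L\ge\max\{e^{-\sqrt d/4},\ C\kappa^{-1/6}\}.$$
Then $c\Lambda\le L\le d/2$. Every instance satisfies $\|W^{-1}\|\le C'd^2/r_L^2\le\kappa$, provided $C$ is large.

Let $R_l=R(r_l)$ and $s_l=R_l/\sqrt{1+R_l^2}$, and put $s_{L+1}=0$. Lemma F.1 gives $s_{l+1}\le s_l/2$.

**Nested spheres.** Start from a unit vector $o_1$, and put $w_1=\sqrt{1-s_1^2}\,o_1$. Phase $l$ consists of $T'=\lfloor T/L\rfloor$ independent rounds from $\mathcal D(o_l,r_l)$, where $o_l=w_l/\|w_l\|$. After it, we choose a unit vector $\zeta_l$ orthogonal to $o_1,\zeta_1,\dots,\zeta_{l-1}$, and set
$$w_{l+1}=w_l+\sqrt{s_l^2-s_{l+1}^2}\;\zeta_l.$$
The comparator has normal $v=w_{L+1}$.

For every $l$, we have $\|w_l\|^2=1-s_l^2$. The vector $y_l=(v-w_l)/s_l$ is a unit vector orthogonal to $o_l$. Thus $v\propto o_l+R_ly_l$, so $v$ exactly minimizes the mean loss of every phase.

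**Choosing the next direction.** Let $m$ be the number of tests in phase $l$. Let $G$ be the sum of their Gaussian vectors, including the discarded ones. Let $\Pi$ project onto the orthogonal complement of $o_1,\zeta_1,\dots,\zeta_{l-1}$. Fix a large constant $C_3$.

If $m<C_3d$, choose $\zeta_l$ independently of the phase. Given the types, each round then has its usual expected loss at $v$. Otherwise choose
$$\zeta_l=-\Pi G/\|\Pi G\|.$$

In the second case, condition on the earlier phases, the types of the rounds, $G$, and $v$. The future depends on this phase only through $\zeta_l$. So rounds other than tests have their usual means, and the Gaussian vector of each test has law
$$\nu=N\big(G/m,\,(1-1/m)I\big)\quad\text{on }o_l^\perp.$$
In particular, $\langle\omega,y_l\rangle\sim N(-\mu,1-1/m)$, where
$$\mu=\sqrt{1-s_{l+1}^2/s_l^2}\;\|\Pi G\|/m.$$
Averaging over $G$ gives $\mathbb E\mu\ge c\sqrt{d/m}$ and $\mathbb E\mu^2\le d/m$.

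**The gain from one test.** Let $\Psi(g)$ be (12) with $R=R_l$, $\beta=r_l$, and $\vartheta=1$. Since $R_l/r_l\in[1/10,4000]$, its first two derivatives are bounded by absolute constants.

For $g>0$, we have $\Psi(g)>\Psi(-g)$, with a constant gap on $[1/2,1]$. Hence $\mathbb E\Psi'(g)=\mathbb E\,g\Psi(g)\ge c$ for a standard Gaussian $g$. By Taylor's theorem, replacing the standard Gaussian law $\nu_0$ by $\nu$ lowers the expectation of $\Psi$ by at least
$$c\mu-C(\mu^2+1/m).$$

By Cauchy–Schwarz, discarding changes this difference by at most $e^{-d/2}\sqrt{\chi^2(\nu\,\|\,\nu_0)}$. A Gaussian integral gives
$$1+\chi^2(\nu\,\|\,\nu_0)=(1-m^{-2})^{-k/2}\exp\Big(\frac{\|G/m\|^2}{1+1/m}\Big).$$
For $m\ge C_3d$, it follows that $\mathbb E\chi^2\le Cd/m$.

If $C_3$ and $d$ are large, each test therefore has expected loss at $v$ at least $c\sqrt{d/m}$ below its usual mean. The phase gains at least $c\sqrt{dm}$.

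**Summing the phases.** Suppose $T\ge T_0:=\lceil Cd^2L\rceil$, where $C$ is large enough that $qT'\ge2C_3d$. With probability at least $1/2$, a phase has $m\ge qT'/2$ tests. Its expected gain is thus at least $c\sqrt{dqT'}\ge c'\sqrt{T'}$.

The learner pays at least the minimum mean loss on every round, and any leftover rounds are null. Summing over the phases gives
$$\mathcal R_T\ge c\sqrt{TL}\ge c'\sqrt{\Lambda T}.$$
For $T<T_0$, (B2) gives $\mathcal R_T\ge cT\sqrt{L/T_0}\ge c'T/d$. ∎
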